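# The Price of Group Size in Noisy Multi-View Robust Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust principal component analysis for multi-view models separates a low-rank matrix from corruptions that affect whole groups of measurements. We ask what the group size $\eta$ costs when the uncorrupted measurements are noisy. If every group fails with probability $p$, then the usual convex program has squared error of order $p^2\eta$ per group. We show that the optimal error is of order $p^2$, independently of $\eta$. Whether the factor $\eta$ can be removed efficiently depends on the rank. For $n$ data points and $n$ views of subpolynomial size, a few semidefinite programs achieve error $O(p^2\log(1/p))$ up to rank $n^{1/2-\epsilon}$. From rank $n^{1/2+\epsilon}$ on, no low-degree polynomial estimator improves on $p^2\eta$ by more than a constant factor.

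## 1 INTRODUCTION

Principal component analysis approximates a data matrix $X\in\mathbb R^{m\times n}$ by a matrix of low rank. Its robust variants add a second component that absorbs gross errors. The standard way of computing both components is the convex problem

$$\min_{L,S}\ \|L\|_*+\gamma\|S\|_{1,2}\quad\text{subject to}\quad X=L+S,\tag{1}$$

where $\|S\|_{1,2}$ sums the Euclidean norms of prescribed groups of entries. The groups are single entries in Candès et al. [2011] and Chandrasekaran et al. [2011], and they are columns in Xu et al. [2010].

Nussbaum and Giesen [2021] introduced the intermediate *multi-view* mechanism. Every data point consists of readings from $d$ sensors, or views, of sizes $m_1,\dots,m_d$, and every reading can fail separately. They prove that Problem (1) recovers a noiseless decomposition exactly, under a condition that becomes more restrictive as $\eta=\max_i m_i$ grows.

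In this work, we ask whether large groups are inherently costly when the working sensors are noisy. Noise gives the corruptions a place to hide, so some error remains however large the matrix is. The following table gives the squared error per group for unit noise, failure probability $p$, signal entries of at most unit size on average, and $d=n$. Corollary 1 is the precise statement.

| | rank $\le n^{1/2-\epsilon}$ | $n^{1/2+\epsilon}\le$ rank $\le n^{1-\epsilon}$ |
|---|---|---|
| best estimator | $\Theta(p^2)$ | $\Theta(p^2)$ |
| Problem (1), any $\gamma$ | $\Omega(p^2\eta)$ | $\Omega(p^2\eta)$ |
| achieved in polynomial time | $O(p^2\log(1/p))$ | $O(p^2\eta)$ |
| lower bound for low-degree polynomials | | $\Omega(p^2\eta)$ |

Two lines of earlier work are closest. The first is noisy matrix decomposition. Agarwal et al. [2012] and Klopp et al. [2017] treat general decomposable penalties and obtain essentially optimal rates for corrupted entries and columns. They estimate both components, so their bounds contain a term at least proportional to the number of corrupted entries. In our normalization, this term is $p\eta$. Thompson [2020] estimates only the low-rank component under entrywise contamination, and Chen et al. [2021] assume outliers with random signs.

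The second line is robust mean estimation. There, the geometric median loses a factor that grows with the dimension, which second-moment methods remove in polynomial time, see Diakonikolas et al. [2016] and Lai et al. [2016]. Problem (1) is a penalized geometric median, but here every group has its own mean and is observed only once. Second moments must therefore be pooled across groups. They form a matrix of rank about $r^2$ when the signal has rank $r$, which is the source of the threshold $\sqrt n$. To our knowledge, neither the independence of the optimal error from the group size nor this threshold has been shown before.

## 2 APPROXIMATE RECOVERY

In this section, we state the results. The four theorems are proved in the supplementary material.

**Model and error measure.** There are $N=dn$ groups $g=(i,j)$. For a matrix $A$, the vector $a_g\in\mathbb R^{m_i}$ is the part of column $j$ that belongs to view $i$. We write $\operatorname{Av}$ for the average over all groups, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the spectral norm. We observe

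$$X=L^\star+S^\star+Z,$$

where $Z$ has independent standard Gaussian entries and $L^\star$ belongs to

$$\mathcal L(r,B)=\{L:\operatorname{rank}(L)\le r,\ |l_g|\le B\text{ for all }g\},\qquad r\ge1,\quad B\ge\sqrt\eta .$$

The failure indicators $\omega_g$ are independent Bernoulli variables with mean $p$, independent of $Z$. If $\omega_g=0$, then $s^\star_g=0$. The other groups of $S^\star$ are arbitrary. They may be randomized and may depend on $L^\star$, $Z$, and all indicators. The error of an estimate is

$$\operatorname{err}(L)=\operatorname{Av}|l_g-l_g^\star|^2 .$$

Throughout, $\nu=\min\{d,n\}$, the letters $c,C$ denote positive absolute constants, and $0<p\le p_0$ for a small absolute constant $p_0$. Estimators may use $r$, $B$, and $p$. We have not optimized the powers of $p/B$ below.

**An intractable benchmark.** It is useful to first disregard computation. Then the group size does not affect the optimal error.

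**Theorem 1.** *If $r\le(p/B)^{12}\nu$, then some estimator satisfies $\mathbb E\operatorname{err}\le Cp^2$ on all instances. Conversely, every estimator has $\mathbb E\operatorname{err}\ge p^2$ on some instance of rank at most one.*

**The error of Problem (1).** Problem (1) applies to noisy data as it stands, with $S$ absorbing the noise. By *clipping* a matrix, we mean projecting each group onto the ball of radius $B$.

**Theorem 2.** *(a) If $r\le(p/B)^{12}\nu$ and $\gamma=c(p/B)^2/(\eta\sqrt{d+n})$, then the clipped low-rank solution to Problem (1) satisfies $\mathbb E\operatorname{err}\le Cp^2B\sqrt\eta$.*

*(b) Let all views have size $\eta\ge3$, and let $N\ge16/p^2$. There is an instance with $L^\star\in\mathcal L(1,\sqrt\eta)$ on which, with probability at least $1/2$, all solutions to Problem (1) for all $\gamma>0$ have $\operatorname{err}\ge p^2\eta/200$.*

Hence, no rule for selecting $\gamma$ removes the factor $\eta$, not even a data-dependent one.

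**A program that checks second moments.** To do better, we add a component $Y$ for the noise and require that it behaves like noise. For an array $A=(a_g)$ of vectors or matrices, a *slice* is the $d\times n$ matrix formed by one fixed coordinate of every $a_g$. Missing coordinates count as zero. Let $\|A\|_\Sigma$ be the sum of the spectral norms of all slices.

We relax the rank using the max-norm $\|L\|_{\max}$. This is the minimum, over all factorizations $L=PQ^\top$, of the product of the largest row norms of $P$ and $Q$. It is semidefinite representable and satisfies $\|L\|_{\max}\le\sqrt{\operatorname{rank}(L)}\,\max_{a,j}|L_{aj}|$, see Linial et al. [2007]. Therefore, $\mathcal L(r,B)$ is contained in the convex set

$$\mathcal K=\{L:\|L\|_{\max}\le B\sqrt r,\ |l_g|\le B\text{ for all }g\}.$$

Given a current estimate $\bar L\in\mathcal K$, we solve

$$\begin{aligned}\min_{L,S,Y,H,\pi}\quad&\operatorname{Av}\frac{|\pi_g(x_g-\bar l_g)-s_g|^2}{\pi_g}\\ \text{subject to}\quad&X=L+S+Y,\quad L\in\mathcal K,\quad 0\le\pi_g\le1,\quad y_gy_g^\top\preceq I+H_g,\\ &\|(\pi_g-p)\|_\Sigma+\|Y\|_\Sigma+\|H\|_\Sigma\le\lambda .\end{aligned}\tag{2}$$

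Here, $H_g$ is a symmetric $m_i\times m_i$ matrix, $0/0=0$, and $\lambda=C_0(B/p)^2\eta^2\sqrt{d+n}$ for a large absolute constant $C_0$. The variable $\pi_g$ is a relaxed failure indicator. By Schur complements, Problem (2) is a semidefinite program of polynomial size. It is always feasible, as $L=0$, $Y=0$, $H=0$, $\pi_g=p$ shows.

**Theorem 3.** *Let $r\le(p/B)^{12}\sqrt\nu$. Start from $\bar L=0$, solve Problem (2) to within $p^3$ of its optimal value, and replace $\bar L$ by $L$. After $\lceil\log_2(B/p)\rceil$ rounds, it holds that*

$$\mathbb E\operatorname{err}(\bar L)\le Cp^2\log(1/p).$$

Re-centering a semidefinite program is an idea of Cheng et al. [2019] for mean estimation. Like Kothari et al. [2022], we also use properties of the noise in the analysis that the program does not certify. The additional difficulty here is that the error varies from group to group, while the program controls only tests that are quadratic in this error.

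**Random decompositions.** For higher ranks, we construct a hard instance. Let $W=UV^\top/\sqrt r$, where $U\in\mathbb R^{m\times r}$ and $V\in\mathbb R^{n\times r}$ have independent standard Gaussian entries, and let $L^\star=\tau W$. Up to scale, this is the low-rank model used by Nussbaum and Giesen [2021]. A failing sensor will report the signal with a wrong gain. We choose the gains by moment matching, in the spirit of Diakonikolas et al. [2017].

**Lemma 1.** *For every integer $K\ge2$, there is $c_K\in(0,1/9]$ such that, for $\tau=c_Kp$, some probability measure $\mu$ on $[-1/2,1/2]$ satisfies*

$$(1-p)\tau^j+p\int a^j\,d\mu(a)=0\quad\text{for all odd }j<K .$$

*Proof.* Consider the vectors of odd moments below $K$ of all probability measures on $[-1/2,1/2]$. They form a convex set that is symmetric about the origin. It spans the whole space because monomials are linearly independent. Hence, it contains a cube of some radius $c_K\le1/9$ around the origin. The required moments have modulus at most $\tau/p=c_K$. ∎

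Set $a_g=\tau$ if $\omega_g=0$, and draw $a_g$ independently from $\mu$ otherwise. The data are

$$x_g=a_gw_g+\sqrt{1+\tau^2-a_g^2}\;z_g .\tag{3}$$

Working sensors report $l_g^\star+z_g$, as the model requires. The trivial estimate $0$ has expected error $\tau^2m/d$.

**Theorem 4.** *Fix $0<\epsilon<1/2$, and let $K=\lceil5/\epsilon\rceil$. Suppose that $M=d+n$ is sufficiently large, $r\ge M^{1/2+\epsilon}$, and $\eta,D\le M^{\epsilon/100}$. Then, in model (3), every estimator whose entries are polynomials of degree at most $D$ in $X$ has*

$$\mathbb E\operatorname{err}\ge(1-M^{-\epsilon/4})\,\tau^2m/d .$$

The polynomials may be tailored to the distribution (3). Our proof starts from the cumulant bound of Schramm and Wein [2022]. Related bounds for other models of growing rank appear in Luo and Gao [2024] and Sohn and Wein [2025]. Such bounds are evidence of hardness, but they do not cover all polynomial-time algorithms, see Mao [2026].

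**Corollary 1.** *Fix $p$ and $0\le\alpha<1$. Let $d=n\to\infty$ and $r=\lceil n^\alpha\rceil$. Let all views have size $\eta$, where $2\log n\le\eta\le n^{o(1)}$, and let $B=\sqrt\eta$.*

1. *The minimax expected error is $\Theta(p^2)$, and Problem (1) with clipping achieves $O(p^2\eta)$.*
2. *If $\alpha<1/2$, then expected error $O(p^2\log(1/p))$ is achievable in polynomial time.*
3. *If $\alpha>1/2$, then there is a random instance on which the best expected error is $O(p^2)$, while all polynomial estimators of degree $n^{o(1)}$ have expected error at least $c_\alpha p^2\eta$.*

*Proof.* Since $(p/B)^{12}=n^{-o(1)}$, the first two claims follow from Theorems 1–3. The lower bound in the third claim is Theorem 4 with $\epsilon=(\alpha-1/2)/2$.

In that instance, $|l_g^\star|^2$ is distributed as $\tau^2\chi^2_r\chi^2_\eta/r$. Since $\mathbb P(\chi_k^2>9k)\le e^{-2k}$ and $\tau\le1/9$, a union bound gives $L^\star\in\mathcal L(r,\sqrt\eta)$ with probability $1-O(n^{-2})$. On this event, Theorem 1 applies. Its estimator takes values in $\mathcal L(r,B)$, so $\mathbb E\operatorname{err}^2=O(\eta^2)$. By the Cauchy–Schwarz inequality, the exceptional event contributes $O(\eta/n)$. ∎

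## 3 CONCLUSION

We determined how the group size affects the error that corruptions leave in noisy multi-view data. The optimal error does not depend on it, whereas the error of the usual convex program grows linearly. Below rank $\sqrt n$, second-moment constraints remove this loss. Above it, the clipped convex program matches the lower bound for low-degree polynomials. It remains open whether the logarithm in Theorem 3 can be removed, and where the threshold lies when $\eta$ is a large power of $n$.

# Supplementary Material

We write $\beta=(p/B)^2$, and $\mathbf e$ denotes the first standard basis vector of a view. The groups of a matrix $\Delta$ are denoted by $\delta_g$. All estimators in our upper bounds have $\operatorname{err}\le4B^2$. Hence, an event of probability $O(\beta)$ contributes only $O(p^2)$ to their expected error.

## A UNIFORM DEVIATIONS

By Latała [2005], a $d\times n$ matrix with independent centered entries whose fourth moments are at most $\sigma^4$ has expected spectral norm at most $C\sigma\sqrt{d+n}$. Thus, if an array $A$ has $k$ slices of this kind, then

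$$\mathbb E\|A\|_\Sigma\le Ck\sigma\sqrt{d+n}.\tag{4}$$

Moreover, if all slices of an array $A'$ have nuclear norm at most $R$, then

$$\Big|\sum_g\langle a_g,a_g'\rangle\Big|\le R\,\|A\|_\Sigma .\tag{5}$$

**Lemma 2.** *Let $\mathcal D\ni0$ be a set of $m\times n$ matrices whose slices have nuclear norm at most $R$. Let $f_g$ be a function determined by $(\omega_g,z_g)$, with $f_g(0)=0$. Suppose that it is $\Lambda_g$-Lipschitz on $\{\delta_g:\Delta\in\mathcal D\}$, where $\Lambda_g$ is determined by $(\omega_g,z_g)$ and $\mathbb E\Lambda_g^4\le\Lambda^4$. Then*

$$\mathbb E\sup_{\Delta\in\mathcal D}\Big|\sum_g\big(f_g(\delta_g)-\mathbb Ef_g(\delta_g)\big)\Big|\le C\Lambda R\eta\sqrt{d+n}.$$

*For $R=2B\sqrt{rN}$, the right-hand side is at most $CN\Lambda B^3\sqrt{r/\nu}$.*

*Proof.* By symmetrization and $0\in\mathcal D$, the left-hand side is at most $4\,\mathbb E\sup\sum_g\varepsilon_gf_g(\delta_g)$, where the $\varepsilon_g$ are independent random signs. We condition on $(\omega,Z)$ and apply the vector-contraction inequality [Maurer, 2016, Theorem 3]. It gives

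$$\mathbb E\sup\sum_g\varepsilon_gf_g(\delta_g)\le\sqrt2\,\mathbb E\sup\sum_g\langle\Lambda_g\boldsymbol\varepsilon_g,\delta_g\rangle,$$

where the vectors $\boldsymbol\varepsilon_g$ consist of independent random signs. Now use (5) and (4). The last claim follows from $\eta\le B^2$ and $(d+n)/N\le2/\nu$. ∎

Note that matrices in $\mathcal L(r,B)$, and hence their slices, have nuclear norm at most $B\sqrt{rN}$.

## B PROOF OF THEOREM 1

**Upper bound.** We combine the clipped likelihood ratios of Huber [1965] with estimation by pairwise tests, as in Birgé [1983]. Let $\phi(x,\delta)$ be the number $\langle x,\delta\rangle-|\delta|^2/2$, truncated at $\pm(|\delta|+|\delta|^2)$. The statistic

$$T(L,L')=\operatorname{Av}\phi(x_g-l_g,\ l_g'-l_g)$$

is antisymmetric in $L$ and $L'$. Let $\hat L$ minimize $\max_{L'}T(L,L')$, where both matrices range over the compact set $\mathcal L(r,B)$.

Whatever the corruptions are, $T(L^\star,L^\star+\Delta)\le\operatorname{Av}f_g(\delta_g)$ for

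$$f_g(\delta)=(1-\omega_g)\phi(z_g,\delta)+\omega_g(|\delta|+|\delta|^2).$$

Let $s=|\delta|>0$, and let $G$ be standard Gaussian. The mean of $sG-u$, truncated at $\pm(s+s^2)$, vanishes at $u=0$. For $0\le u\le s^2/2$, its derivative in $u$ is at most $-\mathbb P(|G|\le1)\le-2/3$. Hence, for $p\le1/20$,

$$\mathbb Ef_g(\delta)\le-(1-p)s^2/3+p(s+s^2)\le-s^2/5+4p^2 .$$

On the ball of radius $2B$, the function $f_g$ is $C(|z_g|+B)$-Lipschitz. Lemma 2 therefore gives a random variable $\rho$ with $\mathbb E\rho\le CB^4\sqrt{r/\nu}\le Cp^2$ such that

$$T(L^\star,L')\le-\operatorname{err}(L')/5+4p^2+\rho\quad\text{for all }L'\in\mathcal L(r,B).$$

By antisymmetry and the choice of $\hat L$,

$$\operatorname{err}(\hat L)/5-4p^2-\rho\le T(\hat L,L^\star)\le\max_{L'}T(L^\star,L')\le4p^2+\rho .$$

Taking expectations proves the bound.

**Lower bound.** We use the two-point argument of Chen et al. [2018]. Let $L^0=0$, and let all groups of $L^1$ equal $2p\mathbf e$. The corresponding Gaussian densities $\varphi_0,\varphi_1$ of a group have total variation distance at most $2p/\sqrt{2\pi}\le p$. Thus, $(1-p)\max\{\varphi_0,\varphi_1\}$ has mass at most one, and some probability density $\varphi$ dominates it.

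Under $L^k$, let failing groups be drawn from $(\varphi-(1-p)\varphi_k)/p$. Then $X$ has the same law in both cases. Since $\operatorname{Av}|l_g^0-l_g^1|^2=4p^2$, the two errors of any estimate sum to at least $2p^2$. ∎

## C PROOF OF THEOREM 2

**Part (a).** Let $\psi(s)=\mathbb E|z_g+s\mathbf e|$ for $s\ge0$, and let $y\sim\mathcal N(s,1)$ be the first coordinate of $z_g+s\mathbf e$. Given $|y|$, the sign of $y$ has mean $\tanh(s|y|)$. Jensen's inequality in the other coordinates gives

$$\psi'(s)=\mathbb E\frac{y}{|z_g+s\mathbf e|}\ge\mathbb E\frac{|y|\tanh(s|y|)}{\sqrt{y^2+\eta}}\ge\frac{cs}{s+\sqrt\eta}.$$

In the last step, we restricted to $y\ge s+1$ and used $\tanh s\ge s/(1+s)$. Hence, $\psi(s)-\psi(0)\ge c\,h(s)$, where $h(s)=s^2/(s+\sqrt\eta)$. Also, $s\le h(s)+(\sqrt\eta\,h(s))^{1/2}$. For small $p$, the 1-Lipschitz functions

$$f_g(\delta)=(1-\omega_g)(|z_g-\delta|-|z_g|)-\omega_g|\delta|$$

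therefore satisfy $\mathbb Ef_g(\delta)\ge c\,h(|\delta|)-C_1p^2\sqrt\eta$.

Let $F(\Delta)$ be the objective of Problem (1) at $L^\star+\Delta$ minus its value at $L^\star$. The triangle inequality gives

$$F(\Delta)\ge\|\Delta\|_*-2B\sqrt{rN}+\gamma\sum_gf_g(\delta_g).$$

Set $R=4(2B\sqrt{rN}+C_1\gamma Np^2\sqrt\eta)$. By Lemma 2, Markov's inequality, and the choice of $\gamma$, with probability at least $1-\beta$ the sum is within $R/(2\gamma)$ of its mean for all $\|\Delta\|_*\le R$. On this ball, it then holds that

$$F(\Delta)\ge\|\Delta\|_*+c\gamma\sum_gh(|\delta_g|)-3R/4 .$$

In particular, $F$ is positive on the boundary. Since $F$ is convex and $F(0)=0$, every minimizer lies in the ball and satisfies

$$\operatorname{Av}h(|\delta_g|)\le\frac{CR}{\gamma N}\le C\big(p^2\sqrt\eta+\beta^{-1}B^3\sqrt{r/\nu}\big)\le Cp^2\sqrt\eta .$$

After clipping, the squared error of a group is at most $\min\{|\delta_g|,2B\}^2\le3B\,h(|\delta_g|)$. This proves (a).

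**Part (b).** Let $l_g^\star=\sqrt\eta\,\mathbf e$, and let failing sensors report $x_g=0$. Then $L^\star=\sigma uv^\top$ with unit vectors $u,v$ and $\sigma=\sqrt{\eta N}$. Put $\xi_g=x_g-l_g^\star$. The independent variables $\langle\xi_g,\mathbf e\rangle/|\xi_g|$ have mean $-p$ and variance at most one. Moreover, $\mathbb E|\xi_g|^{-2}\le1/(\eta-2)\le3/\eta$. By Chebyshev's and Markov's inequalities, with probability at least $1/2$,

$$\operatorname{Av}\langle\xi_g,\mathbf e\rangle/|\xi_g|\le-p/2\quad\text{and}\quad\operatorname{Av}|\xi_g|^{-2}\le12/\eta .$$

On this event, suppose that a solution $L=L^\star+\Delta$ has $\operatorname{err}(L)<p^2\eta/200$. By optimality, there is $Y\in\partial\|X-L\|_{1,2}$ with $\gamma Y\in\partial\|L\|_*$. Since $y_g$ is a subgradient of the norm at $\xi_g-\delta_g$, it lies within $2|\delta_g|/|\xi_g|$ of $\xi_g/|\xi_g|$. Therefore,

$$u^\top Yv/\sqrt N=\operatorname{Av}\langle y_g,\mathbf e\rangle\le-p/2+2\sqrt{12\operatorname{err}(L)/\eta}<0 .$$

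On the other hand, $\|\gamma Y\|\le1$, $\gamma Y^\top L=(L^\top L)^{1/2}$, and $\|\Delta\|\le\sigma/4$. Hence,

$$\gamma\sigma\,u^\top Yv+\frac\sigma4\ge v^\top(L^\top L)^{1/2}v\ge\frac{|Lv|^2}{\|L\|}\ge\frac{9\sigma}{20},$$

which is a contradiction. ∎

## D PROOF OF THEOREM 3

We omit the index $g$ inside averages. For $\Delta\in\mathcal K-L^\star$, we write $\zeta_g=\langle z_g,\delta_g\rangle$.

**Consequences of feasibility.** The slices of any such $\Delta$ have max-norm at most $2B\sqrt r$. Taking tensor products of the factor rows shows that the entrywise product of two slices has max-norm at most $4B^2r$. The nuclear norm of a $d\times n$ matrix is at most $\sqrt N$ times its max-norm. By (5), for every feasible point of Problem (2) and every $\Delta\in\mathcal K-L^\star$,

$$|\operatorname{Av}(\pi-p)|,\quad\big|\operatorname{Av}(\pi-p)|\delta|^2\big|,\quad|\operatorname{Av}\langle y,\delta\rangle|,\quad|\operatorname{Av}\delta^\top H\delta|\ \le\ \frac{4\lambda\eta B^2r}{\sqrt N}\le p^3 .\tag{6}$$

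The last inequality holds because the middle term is at most $CB^8r/(\beta\sqrt\nu)\le Cp^{10}$.

**The good event.** Consider the *true point*

$$L=L^\star,\quad\pi_g=\omega_g,\quad y_g=(1-\omega_g)z_g,\quad H_g=(1-\omega_g)(z_gz_g^\top-I),\quad S=X-L-Y.$$

By (4) and Markov's inequality, it is feasible with probability at least $1-\beta$.

Next, let $\ell=\log(1/p)$. On the ball of radius $2B$, the two functions

$$(\zeta_g^2-2\ell|\delta_g|^2)_+\quad\text{and}\quad(1-\omega_g)\frac{(\zeta_g-|\delta_g|^2)^2}{1+|\delta_g|^2}$$

are $CB(|z_g|+B)^2$-Lipschitz in $\delta_g$. For the first, note that it vanishes unless $2\ell\le|z_g|^2$. The first has mean at most $4p|\delta_g|^2$ by the Gaussian tail bound, and the second has mean $(1-p)|\delta_g|^2$. We apply Lemma 2 with $\Lambda=CB^3$ and use $CB^6\sqrt{r/\nu}/\beta\le p^3$. With probability at least $1-2\beta$, for all $\Delta\in\mathcal K-L^\star$,

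$$\operatorname{Av}(\zeta^2-2\ell|\delta|^2)_+\le4p\operatorname{Av}|\delta|^2+p^3,\tag{7}$$

$$\operatorname{Av}(1-\omega)\frac{(\zeta-|\delta|^2)^2}{1+|\delta|^2}\ge(1-p)\operatorname{Av}|\delta|^2-p^3.\tag{8}$$

The good event is that the true point is feasible and (7) and (8) hold. It does not depend on $\bar L$.

**Lemma 3.** *On the good event, let $L$ be obtained from any $\bar L\in\mathcal K$ in one round. Then $e=\operatorname{err}(L)^{1/2}$ and $\bar e=\operatorname{err}(\bar L)^{1/2}$ satisfy*

$$e\le\max\{\bar e/2,\ Cp\sqrt\ell\}.$$

*Proof.* We may assume $e\ge\max\{p,\bar e/2\}$, so that $p^3\le pe^2$. Put $\Delta=L-L^\star$, $\bar\Delta=\bar L-L^\star$, and

$$b_g=\pi_g(x_g-\bar l_g)-s_g,\qquad k_g=b_g+\pi_g\bar\delta_g .$$

Inequality (6) applies to both the computed and the true point. In particular, $\operatorname{Av}\pi$ and $\operatorname{Av}\omega$ are at most $2p$, while $\operatorname{Av}\pi|\delta|^2$ and $\operatorname{Av}\omega|\delta|^2$ are at most $2pe^2$.

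The true point has objective value $\operatorname{Av}\omega|\bar\delta|^2\le p\bar e^2+p^3$. Hence,

$$F_1:=\operatorname{Av}\frac{|k|^2}{\pi}\le2\operatorname{Av}\frac{|b|^2}{\pi}+2\operatorname{Av}\pi|\bar\delta|^2\le4p\bar e^2+6p^3\le22pe^2 .$$

By (7), we also have

$$F_2:=\operatorname{Av}\pi(|\zeta|+|\delta|)^2\le(4\ell+2)\operatorname{Av}\pi|\delta|^2+2\operatorname{Av}(\zeta^2-2\ell|\delta|^2)_+\le Cp\ell e^2 .$$

Let $u_g=\langle y_g,\delta_g\rangle$. On a group with $\omega_g=0$, the constraint $X=L+S+Y$ gives $y=z-\delta+k-\pi z$. On these groups,

$$u=\theta+\chi,\qquad\text{where}\quad\theta=\zeta-|\delta|^2,\quad\chi=\langle k,\delta\rangle-\pi\zeta .\tag{9}$$

We first show that the working sensors use up almost all of the permitted second moment. It holds that

$$u^2\ge\frac{\theta^2-2|\theta||\chi|}{1+|\delta|^2}\qquad\text{and}\qquad\frac{|\theta|\max\{1,|\delta|\}}{1+|\delta|^2}\le|\zeta|+|\delta| .$$

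Thus, $|\theta||\chi|/(1+|\delta|^2)\le(|\zeta|+|\delta|)(|k|+\pi|\zeta|)$. The average of the right-hand side is at most $\sqrt{F_1F_2}+F_2\le Cp\ell e^2$. With (8), we obtain $\operatorname{Av}(1-\omega)u^2\ge(1-Cp\ell)e^2$. However, the constraint $yy^\top\preceq I+H$ and (6) give $\operatorname{Av}u^2\le e^2+p^3$. Subtracting yields

$$\operatorname{Av}\omega u^2\le Cp\ell e^2 .\tag{10}$$

Now we use the first moment. By (9),

$$\operatorname{Av}(1-\omega)|\delta|^2=\operatorname{Av}(1-\omega)\zeta-\operatorname{Av}u+\operatorname{Av}(1-\omega)\chi+\operatorname{Av}\omega u .$$

The left-hand side is at least $(1-2p)e^2$. By (6), the first two terms on the right each have modulus at most $p^3$. By the Cauchy–Schwarz inequality and (10), the last two sum to at most

$$\sqrt{F_1\operatorname{Av}\pi|\delta|^2}+\sqrt{F_2\operatorname{Av}\pi}+\sqrt{\operatorname{Av}\omega\cdot\operatorname{Av}\omega u^2}\le Cpe^2+Cp\sqrt\ell\,e .$$

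For small $p_0$, this implies $e\le Cp\sqrt\ell$. ∎

Initially, $\bar e\le B$. Iterating Lemma 3 gives $\bar e\le Cp\sqrt\ell$ after $\lceil\log_2(B/p)\rceil$ rounds. The good event fails with probability at most $3\beta$, so Theorem 3 follows. ∎

## E PROOF OF THEOREM 4

**Reduction to cumulants.** We use the following result [Schramm and Wein, 2022, Fact 1.1 and Theorem 2.2]. Let $Z'$ be a standard Gaussian vector independent of $(x,T)$. Every polynomial $f$ of degree at most $D$ satisfies

$$\mathbb E(f(T+Z')-x)^2\ge\mathbb Ex^2-\sum_{|\alpha|\le D}\kappa_\alpha^2/\alpha!,$$

where $\kappa_\alpha$ is the joint cumulant of $x$ and the entries of $T$, taken with multiplicities $\alpha$. The result is stated for $x$ a function of $T$. It extends to our case because replacing $x$ by $\mathbb E[x\mid T]$ changes neither $\mathbb E[xf(T+Z')]$ nor $\kappa_\alpha$.

The noise variance in (3) is at least $3/4$. Hence, we can realize $\sqrt2X$ as $T+Z'$ with $Z'$ independent of $(W,T)$. Adding $Z'$ does not change joint cumulants that involve an entry of $W$. Since these entries have unit variance, it suffices to show for every position $q_0$ that

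$$\sum_{k=0}^D\frac{2^k}{k!}\sum_{q_1,\dots,q_k}\kappa(W_{q_0},X_{q_1},\dots,X_{q_k})^2\le M^{-\epsilon/4}.\tag{11}$$

**Expanding the cumulants.** Let $q_s=(\iota_s,j_s)$ lie in the group $g_s$. We regard groups as edges of the complete bipartite graph on views and columns.

We condition on the gains. By the law of total cumulance [Brillinger, 1969], the cumulant in (11) is a sum over the partitions $\Pi$ of $\{0,\dots,k\}$. The term of $\Pi$ is the joint cumulant of the conditional cumulants of its blocks.

A block $\{s,s'\}$ that does not contain $0$ has the conditional cumulant $(1+\tau^2)\mathbf 1[q_s=q_{s'}]$. This is a constant, so partitions with such a block contribute zero. The noise enters no other block. Therefore, the cumulant equals

$$\sum_\Pi r^{-t(\Pi)}\,\kappa(a^P:P\in\Pi)\prod_{P\in\Pi}\kappa(u_{\iota_s}v_{j_s}:s\in P),\tag{12}$$

where the sum is over the remaining partitions, $u,v$ are independent standard Gaussian vectors, and

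$$a^P=\prod_{s\in P\setminus\{0\}}a_{g_s},\qquad t(\Pi)=\sum_{P\in\Pi}\Big(\frac{|P|}2-1\Big)=\frac{k+1}2-|\Pi| .$$

A non-zero term has the following three properties.

1. The edges $g_s$, $s\in P$, of each block form a closed walk. Indeed, the multigraph of the $q_s$ on rows and columns is connected by independence and has even degrees by sign symmetry. Both properties persist when rows are merged into views.
2. The blocks cannot be split into two non-empty families without a common group, because the gains are independent.
3. A group that occurs an odd number of times among $g_1,\dots,g_k$ occurs at least $K$ times. Otherwise, by Lemma 1, every product of moments in the expansion of $\kappa(a^P:P\in\Pi)$ vanishes.

By the first property, all blocks have even size. Those without $0$ have size at least four, so $k+1\le4t+2$, where $t=t(\Pi)$. The case $t=0$ forces $k=1$, which the third property excludes. Thus, $t$ is an integer with

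$$1\le t\le D\quad\text{and}\quad k\le5t .$$

The next lemma adapts the genus count from random matrix theory. The vanishing odd moments control the edges that cannot be paired.

**Lemma 4.** *For a non-zero term of (12), the edges $g_0,\dots,g_k$ touch at most $2+(1+\epsilon)t$ vertices.*

*Proof.* Let $h$ be the number of groups that occur an odd number of times among $g_0,\dots,g_k$. By the first property, they form a simple bipartite graph with even degrees. Hence, $h=0$ or $h\ge4$. All of them except possibly $g_0$ occur at least $K$ times, so $h\le2k/K\le2\epsilon t$.

Decompose this graph into cycles, and add them to the closed walks of the blocks. Represent every walk by a polygon whose sides are labeled by groups and whose corners are labeled by views and columns. There are at least $|\Pi|$ polygons with $k+1+h$ sides in total, and every group labels an even number of sides.

Pair the sides with equal labels. This defines a multigraph whose nodes are the polygons and whose edges are the pairs. Choose the pairing that minimizes its number of components. All degrees are even, so no edge is a bridge. If there were several components, then by the second property two of them would contain pairs with the same label. Exchanging partners between these pairs would merge the two components. Hence, the multigraph is connected.

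Glue the paired sides so that corner labels match. The result is a connected closed surface, whose Euler characteristic is at most two. Its number of vertices is therefore at most

$$2+\frac{k+1+h}2-|\Pi|=2+t+\frac h2\le2+(1+\epsilon)t .$$

Every vertex of the surface has a single label, and every touched view or column occurs as a label. ∎

**Summation.** By the moment expansion and Hölder's inequality, a joint cumulant of $j$ variables has modulus at most $j^j$ times the product of their $L^j$-norms. We have $|a^P|\le1$ and $\|u_\iota v_{j'}\|_{L^j}\le j$. There are at most $(k+1)^{k+1}$ partitions.

For a sequence $q_1,\dots,q_k$ with non-zero cumulant, let $t$ be the least value of $t(\Pi)$ among the non-zero terms of (12). The modulus of the cumulant is then at most

$$(k+1)^{4(k+1)}r^{-t}\le(6t)^{24t}r^{-t}.$$

By Lemma 4, a sequence with given $k$ and $t$ is specified by listing $\lfloor(1+\epsilon)t\rfloor$ vertices in addition to those of $g_0$, and then choosing each position in at most $(4t)^2\eta$ ways. This gives at most $M^{(1+\epsilon)t}(16t^2\eta)^{5t}$ sequences. Since $\sum_k2^k/k!<8$ and $r^2\ge M^{1+2\epsilon}$, the left-hand side of (11) is at most

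$$\sum_{t=1}^D\big(CD^{58}\eta^5M^{-\epsilon}\big)^t\le\sum_{t\ge1}\big(CM^{-0.37\epsilon}\big)^t\le M^{-\epsilon/4}$$

for large $M$. Thus, every entry of $L^\star=\tau W$ is estimated with mean squared error at least $(1-M^{-\epsilon/4})\tau^2$. Summing over the $mn$ entries and dividing by $N$ proves the theorem. ∎
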